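# Generality's Price: A Short Proof of the Run-Time Deficiency of Machine-Learned Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Case, Chen, Jain, Merkle, and Royer showed that a device which learns slightly more than the functions computable in time $O(n^k)$ must, on some finite set, learn programs that exceed every such time bound almost everywhere. This paper proves their theorem at full strength, for syntactic and semantic convergence at once. The finite set is defined by a two-clause recursion. The proof uses no recursion theorem, no delayed-enumeration lemma, and no cancellation or priority among programs. Its only imported tool is the universal machine of the classical time hierarchy theorem. Short reductions then show that this complexity deficiency implies the corresponding information deficiency, as well as the corresponding result for learning with boundedly many errors.

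*Key words:* Inductive inference; Almost everywhere complexity; Diagonalization

## 1 Introduction

Let $\alpha$ be a nondecreasing, unbounded, linear-time computable function, growing as slowly as one likes. Consider two devices that read the values of a function in order and conjecture programs for it. The first need only learn the linear-time decidable sets. By Gold's method of enumeration [1], it can do so while conjecturing nothing but linear-time programs. The second must learn all sets decidable in time $O(n\cdot\log n\cdot\alpha(n))$. It too can succeed. However it is built, though, there is a *finite* set on which its final program exceeds each linear time bound *on all but finitely many inputs*.

This is an instance of the main result of Case, Chen, Jain, Merkle, and Royer [2, Theorems 27 and 28]. Their result holds for every polynomial degree $k$ and for two criteria of success. Under EX\*, the conjectures settle on a single program, which may make finitely many errors. Under BC, they may change forever, but almost all must be correct. As reported in [2], a coarser version, for learners of all of polynomial time, was essentially announced in Chen's thesis [3] and goes back, for exact syntactic convergence, to a suggestion of Sipser.

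The only earlier proof of the full result known to us is the one in [2]. For BC it keeps coded lists of candidate programs and cancels them in order of priority. It draws on several tools from Royer and Case [4]: a recursion theorem with time bounds, a delayed-enumeration theorem, time bounds for conditionals, and a simulation bound uniform in the program simulated. A second slowly growing function is used to balance their costs. EX\* is handled by a separate construction, whose sharp form is left to the reader.

We prove both cases together, as Theorem 2 in §4, without these tools. Roughly, our function is given by one rule:

> $f(x)=1$ just when some conjecture made during the run of zeros that ends the first $\log|x|$ values of $f$ quickly outputs $0$ on $x$.

Three features of this rule make the proof short.

- Once a $1$ comes into view, it retires *all* earlier conjectures, right or wrong. So no record is kept of which programs have been refuted, and the two criteria need no separate treatment.
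- The rule consults so few values of $f$ that they can simply be tabulated. So $f$ needs no program for itself.
- The $n$th conjecture receives a $2^{-n}$ share of the time. So the time bound is a geometric sum, and the sizes of the conjectures never enter.

The rule has familiar ancestors. Feeding a learner zeros until it predicts a $0$, and then supplying a $1$, is a classical move in inductive inference [1,5,6]. Looking back at a short initial part of the set under construction is Ladner's technique [7]. The geometric division of time is borrowed from Levin's universal search [8]. The plan of contradicting only the *fast* computations of the learner's conjectures is that of [2,3].

Sections 2–4 contain the whole proof of the main result. The remaining sections are supplements. In §5 and §6 we deduce from it Theorem 29 and Corollary 9 of [2], the latter without the inseparability theory used there. In §7 we give a compact proof of the contrasting positive result, Theorem 31 of [2]. We do not treat the general inseparability theorems of [2] or their applications to other pairs of classes.

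## 2 Conventions and notation

Our notation agrees with [2].

*Numbers and functions.* Elements of $\mathbb N=\{0,1,\dots\}$ are written in dyadic notation, and $|x|$ is the length of $x$. Thus $|x|\le x$. We put $\log 0=0$ and $\log x=\lfloor\log_2x\rfloor$ for $x>0$. The sequence $f(0),\dots,f(n-1)$ is written $f|_n$, and $\sigma$ ranges over finite sequences. $\mathcal Z^*$ is the class of 0–1 valued functions that take the value $1$ only finitely often. The quantifiers $\forall^\infty$ and $\exists^\infty$ mean "for all but finitely many" and "for infinitely many."

*Programs and time classes.* Programs are deterministic multi-tape Turing machines. Program $p$ computes the partial function $\varphi_p$ and takes $\Phi_p(x)$ steps on input $x$. A bound $O(t)$ means a constant multiple of $t+1$. $\mathcal{PF}^k$ is the class of functions computable in time $O(|x|^k)$, and $\mathcal{PF}=\bigcup_k\mathcal{PF}^k$.

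Through §6, fix $k\ge1$ and a nondecreasing, unbounded $s\in\mathcal{PF}^1$. Let
$$T(r)=r^k\cdot\log r\cdot s(r),$$
and let $\mathcal{QF}^k_s$ be the class of functions computable in time $O(T(|x|))$. Since $s$ is computable in linear time, $s$ and $T$ are polynomially bounded, and $T(|x|)$ can be written out in binary in time $O(|x|)$.

*Learners and criteria.* A *learner* $\mathbf M$ is a partial computable map from finite sequences to programs. An *error* of $p$ on $f$ is an $x$ at which $\varphi_p(x)$ is undefined or differs from $f(x)$.

- $\mathbf M$ *EX-identifies* $f$ if almost all the conjectures $\mathbf M(f|_n)$ equal one program, written $\mathbf M(f)$, and this program makes no errors on $f$. For EX\*, it may make finitely many.
- $\mathbf M$ $\mathrm{BC}^m$-*identifies* $f$ if almost all the $\mathbf M(f|_n)$ are defined and make at most $m$ errors on $f$. For BC\*, each may make finitely many. BC means $\mathrm{BC}^0$.

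A learner identifies a class if it identifies each member.

## 3 One simulation tool

We use the standard universal-machine form of the Hennie–Stearns simulation [9]; see [10, Theorem 1.9].

**Proposition 1 (Universal simulation).** *There is a multi-tape machine $U$ that computes $\varphi_p(x)$ from $(p,x)$ and has the following property. For each $p$ there is a constant $c_p$ such that, whenever $t\ge\max(\Phi_p(x),|x|,2)$, the machine $U$ halts on $(p,x)$ within $c_p\,t\log t$ steps.*

The way $c_p$ depends on $p$ will not matter.

## 4 The almost everywhere result for EX\* and BC

**Theorem 2.** *Suppose that each 0–1 valued member of $\mathcal{QF}^k_s$ is $\mathrm{BC}$-identified or $\mathrm{EX}^*$-identified by $\mathbf M$. Then there is an $f\in\mathcal Z^*$ such that*
$$(\forall^\infty n)(\forall a)(\forall^\infty x)\ \big[\,\Phi_{\mathbf M(f|_n)}(x)>a\cdot(|x|+1)^k\,\big].$$

*Interpretation.* For a BC-learner, moving $\forall a$ to the front gives Theorem 27 of [2]. For an EX\*-learner, $\mathbf M(f|_n)=\mathbf M(f)$ for large $n$, which gives Theorem 28. Since $\mathcal{QF}^k_s\subseteq\mathcal{PF}$ for every $k$, the coarser Theorems 25 and 26, about learners of $\mathcal{PF}$, follow as well.

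**Proof.** Let $V$ be the machine that, on input $(\sigma,x)$, first computes $p=\mathbf M(\sigma)$ and then runs $U$ on $(p,x)$. Write $\ell_x=\log|x|$.

*Terminology:* A number $n<\ell_x$ is a *witness* for $x$ if

1. $f(y)=0$ for all $y$ with $n\le y<\ell_x$, and
2. $V$ on $(f|_n,x)$ halts with output $0$ within $T(|x|)/2^n$ steps.

Define
$$f(x)=\begin{cases}1,&\text{if $x$ has a witness;}\\0,&\text{otherwise.}\end{cases}$$
The two conditions are decidable from $x$ and $f|_{\ell_x}$, and $\ell_x\le x$. So this is an ordinary recursion on $x$, and $f$ is total even if $\mathbf M$ is not.

*Claim 1:* $f\in\mathcal{QF}^k_s$.

*Proof:* Suppose first that the table $f|_{\ell_x}$ is given. To test $n$, check condition 1, copy the inputs for $V$, and run $V$ while counting down from $\lfloor T(|x|)/2^n\rfloor$. As $V$ is one fixed machine, it can be run directly on tapes of its own, and a binary countdown costs amortized constant time per step. The test, including clearing these tapes, thus takes $O(|x|+T(|x|)/2^n)$ steps, uniformly in $n$. The sum over $n<\ell_x$ is
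$$O\big(|x|\log|x|+T(|x|)\big)=O\big(T(|x|)\big).$$
To obtain the table, apply the same procedure to $y=0,1,\dots,\ell_x-1$ in turn, each time using the entries already found. Since $T$ is polynomially bounded, this takes time polynomial in $\ell_x$, which is $O(|x|)$. The claim follows.

By Claim 1, $\mathbf M$ identifies $f$. Write $p_n=\mathbf M(f|_n)$. Under either criterion there is an $N$ such that
$$p_n\text{ is defined and }\varphi_{p_n}(x)=f(x)\qquad\text{for all }n,x\ge N.\tag{$*$}$$

*Claim 2:* $f\in\mathcal Z^*$.

*Proof:* Otherwise, choose $y\ge N$ with $f(y)=1$, and then $x$ with $f(x)=1$ and $\ell_x>y$. Let $n$ be a witness for $x$. Condition 1 forces $n>y$, so $x>n>N$. Then $\varphi_{p_n}(x)=1$ by $(*)$, whereas $\varphi_{p_n}(x)=0$ by condition 2. This is a contradiction.

*Claim 3:* Suppose $n\ge N$ and $f(y)=0$ for all $y\ge n$. Then, for each $a$, only finitely many $x$ satisfy $\Phi_{p_n}(x)\le a(|x|+1)^k$.

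*Proof:* The time to compute $p_n$ does not depend on $x$. So by Proposition 1 there is a constant $c$ such that, for every such $x$ with $|x|\ge2$, the machine $V$ halts on $(f|_n,x)$ within $c\,|x|^k\log|x|$ steps. If there are infinitely many such $x$, choose one with $\ell_x>n$ and $s(|x|)\ge c\,2^n$. Then $V$ halts within $T(|x|)/2^n$ steps, and by $(*)$ its output is $f(x)=0$. Condition 1 also holds, so $n$ is a witness for $x$ and $f(x)=1$. This is a contradiction.

By Claim 2, Claim 3 applies to all but finitely many $n$. $\square$

## 5 The infinitely often result for $\mathrm{BC}^m$

Theorem 29 of [2] is obtained there by adapting the diagonalization to several points at once. It also follows from Theorem 2 by a majority vote.

**Corollary 3.** *Suppose $\mathbf M$ $\mathrm{BC}^m$-identifies $\mathcal{QF}^k_s$. Then there is an $f\in\mathcal Z^*$ such that*
$$(\forall^\infty n)(\forall a)(\exists^\infty x)\ \big[\,\Phi_{\mathbf M(f|_n)}(x)>a\cdot(|x|+1)^k\,\big].$$

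**Proof.** Let $b=2m+1$. For 0–1 valued $g\in\mathcal{QF}^k_s$, put $\hat g(y)=g(\lfloor y/b\rfloor)$. Then $\hat g\in\mathcal{QF}^k_s$, since division by $b$ takes linear time and $T$ is nondecreasing.

Given a program $p$, let $p'$ on input $x$ run $b$ copies of $p$ in lockstep, on separate tapes, with inputs $bx,\dots,bx+b-1$. It outputs $v\in\{0,1\}$ as soon as $m+1$ copies have output $v$. If $p$ makes at most $m$ errors on $\hat g$, then $p'$ computes $g$. If in addition $p$ runs in time $O(|x|^k)$ almost everywhere, then so does $p'$.

Since $g|_n$ determines $\hat g|_n$, we may define a learner by $\mathbf M'(g|_n)=\big(\mathbf M(\hat g|_n)\big)'$. It BC-identifies every 0–1 valued $g\in\mathcal{QF}^k_s$. Let $g\in\mathcal Z^*$ be the function that Theorem 2 gives for $\mathbf M'$. By the preceding paragraph, $f=\hat g$ is as required. $\square$

## 6 Information deficiency for BC\*

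*Notation:* For each program and each $a,d\ge1$, form the program that runs it for $a(|x|+1)^d$ steps and outputs $0$ if it has not halted. Call $d$ the *degree* of this clocked program. List the clocked programs effectively as $q_0,q_1,\dots$, with degrees $d_0,d_1,\dots$. Those of degree $d$ run in time $O(|x|^d)$ and compute exactly the members of $\mathcal{PF}^d$. Say that $q_i$ *fits* $\sigma$ if it agrees with $\sigma$ wherever $\sigma$ is defined. This is decidable.

Using the clocks $a(T(|x|)+1)$ instead gives an effective list of total programs for $\mathcal{QF}^k_s$. The learner $\mathbf E$ that outputs the first program in that list to fit its data EX-identifies $\mathcal{QF}^k_s$.

**Corollary 4.** *Suppose $\mathbf M$ $\mathrm{BC}^*$-identifies $\mathcal{QF}^k_s$. Let $G$ be an r.e. set of programs, each of which computes a finite variant of a member of $\mathcal{PF}^k$. Then there is an $f\in\mathcal Z^*$ such that $\mathbf M(f|_n)\notin G$ for all but finitely many $n$.*

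*Interpretation.* Take any true, computably axiomatized extension of Peano Arithmetic. Let $G$ consist of the $p$ for which it proves that $\varphi_p$ is a finite variant of a member of $\mathcal{PF}^k$. Then the theory fails to prove this of almost all the conjectures on $f$, although it is true of almost all of them. This is Corollary 9 of [2].

**Proof.** Let $u(\sigma)$ be the number of initial segments of $\sigma$ on which $\mathbf M$ halts within $|\sigma|$ steps with an output that is enumerated into $G$ within $|\sigma|$ steps. Define
$$\mathbf M'(\sigma)=\begin{cases}q_i,&\text{for the least $i<u(\sigma)$ such that $d_i=k$ and $q_i$ fits $\sigma$;}\\ \mathbf E(\sigma),&\text{if there is no such $i$.}\end{cases}$$

Let $f\in\mathcal{QF}^k_s$. As $n$ grows, $u(f|_n)$ is nondecreasing, and its limit $u_f\le\infty$ is the number of $n$ with $\mathbf M(f|_n)\in G$. If $u_f=\infty$, then some program in $G$ computes a finite variant of $f$, and so $f\in\mathcal{PF}^k$.

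*Case 1:* Some $q_i$ with $i<u_f$ and $d_i=k$ computes $f$. Then $\mathbf M'$ converges to the first such $q_i$.

*Case 2:* No such $q_i$ computes $f$. Then $u_f$ is finite, and each of the finitely many candidates eventually ceases to fit. So $\mathbf M'$ converges to $\mathbf E(f)$.

Thus $\mathbf M'$ EX-identifies $\mathcal{QF}^k_s$. Theorem 2 gives an $f\in\mathcal Z^*$ for which $\mathbf M'(f)$ does not run in time $O(|x|^k)$. This $f$ falls under Case 2, so $u_f$ is finite. $\square$

## 7 The positive result for BC\*

For BC\*, the information deficiency need not come with slow programs. This is Theorem 31 of [2]. The proof below keeps that paper's idea of having each conjecture look for a faster equivalent while it runs, and only simplifies the implementation.

**Theorem 5.** *There is a learner $\mathbf M_*$ that outputs only polynomial-time programs, $\mathrm{BC}^*$-identifies $\mathcal{PF}$, and has the following properties.*

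*(a) For each $k\ge1$ and $f\in\mathcal{PF}^k$, almost all its conjectures on $f$ run in time $O(|x|^k)$.*

*(b) It $\mathrm{EX}$-identifies $\mathcal{PF}^1$.*

**Proof.** For $j\le h$, let $R(j,h)$ be the following program, which has $q_0,\dots,q_h$ built in. On input $x$, it carries out $|x|$ steps of a fixed search that compares these programs with $q_j$ on the inputs $0,1,2,\dots$. It strikes out each index found to disagree with $q_j$. Of the remaining indices, which include $j$, it selects one of least degree, breaking ties in favor of the largest index. It then runs the selected program on $x$.

$R(j,h)$ runs in polynomial time. For all large $x$, the remaining indices are exactly the $i\le h$ with $\varphi_{q_i}=\varphi_{q_j}$. Hence $R(j,h)$ computes a finite variant of $\varphi_{q_j}$ in time $O(|x|^d)$, where $d$ is the least degree among these indices.

Let $\mathbf M_*(\sigma)=R(j,h)$, where $j$ is least such that $q_j$ fits $\sigma$, and $h$ is least such that $q_h$ fits $\sigma$ and $d_h=1$. Both exist, since every finite sequence extends to a linear-time function.

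Suppose $f\in\mathcal{PF}^k$. On $f$, the number $j$ converges, and in the limit $q_j$ computes $f$. If $f\notin\mathcal{PF}^1$, then $h$ tends to infinity and so eventually exceeds the index of a degree-$k$ program for $f$. Hence almost all conjectures compute finite variants of $f$ in time $O(|x|^k)$.

If $f\in\mathcal{PF}^1$, then $h$ also converges, and in the limit $q_h$ computes $f$. In the final conjecture, $h$ is never struck out and is selected on every input. That conjecture therefore computes $f$ exactly, in linear time. $\square$
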